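# SETS OF SUPEREFFICIENCY IN THE MULTIVARIATE COMPACT LAW OF THE ITERATED LOGARITHM FOR STOCHASTIC APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized error of an averaged stochastic approximation algorithm in $\mathbb R^d$ has an ellipsoid as its almost sure limit set. We determine on how many targets another algorithm can do better, in the linear model with Gaussian noise. For every compact set $K$, we show that the largest dimension of a set of targets on which the limit set can be confined to $K$ is the value of a deterministic geometric problem. For every norm, we characterize the sets of targets on which the constant in the law of the iterated logarithm can be lowered. Their dimension is at most $d-1$, and we compute its maximum for the $l^1$-, $l^2$- and $l^\infty$-norms. In contrast, when $d=1$, the limit set can be made strictly smaller on a set of full Hausdorff dimension, and the size of the gain is governed by Roth's problem on arithmetic progressions. The impossibility results hold, relative to the information ellipsoid, for every i.i.d. noise with finite Fisher information.

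2020 *Mathematics Subject Classification:* 62L20, 60F15, 62F12, 28A78.

*Key words:* Stochastic approximation algorithm, limit set, superefficiency, packing dimension.

## 1. Introduction

The procedures of Robbins and Monro [18] and of Kiefer and Wolfowitz [10] locate the zero $\theta$ of a function $h:\mathbb R^d\to\mathbb R^d$ from noisy measurements. Both have the form

$$Z_n=Z_{n-1}+\gamma_nW_n,\qquad W_n=h(Z_{n-1})+R_n+c_n^{-1}\varepsilon_n, \tag{1}$$

where $R_n$ is a bias term and $(\varepsilon_n)$ is a noise with limiting covariance $\Gamma$. In the first procedure $c_n=1$, and we set $\tau=0$. In the second, $c_n$ is the width of a finite difference and varies regularly with exponent $-\tau$.

Ruppert [20] and Polyak [17] discovered that averaging the iterates gives the best asymptotic covariance that any choice of gains can give. Dippon and Renz [3] found the appropriate weights when $\tau>0$, and Mokkadem and Pelletier [14] covered both cases by the recursion

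$$Y_n=(1-\beta_n)Y_{n-1}+\beta_nZ_n,\qquad n\beta_n\to1-2\tau. \tag{2}$$

Let $H$ be the differential of $h$ at $\theta$, and set

$$b_n=\sqrt{\frac{2\ln\ln n}{nc_n^2}},\qquad \Sigma=(1-2\tau)H^{-1}\Gamma[H^{-1}]^T,\qquad \mathcal E=\{u\ ;\ u^T\Sigma^{-1}u\le1\}. \tag{3}$$

Extending a result of Pelletier [16], Mokkadem and Pelletier [15] proved that, when the bias is negligible, $b_n^{-1}(Y_n-\theta)$ is almost surely bounded with limit set $\mathcal E$. They deduced laws of the iterated logarithm for the $l^p$-norms. They regard $\mathcal E$ as the smallest possible limit set, because $\Sigma$ is the minimal covariance.

This optimality cannot hold against every algorithm at every $\theta$, since the device of Hodges (see [12]) removes the error altogether at a chosen point. The question is how large the set of exceptions can be. For asymptotic variances, Le Cam [12] showed that it is Lebesgue null, and Vovk [21] that it is countable when $d=1$. At the scale of the iterated logarithm, the closest results we know are those of Farrell [6] and of Duchi and Haque [5]. The latter prove that a time-uniform error bound valid on a whole interval of scalar parameters is infinitely often at least of order $\sqrt{\ln\ln n/n}$, with a constant that is not sharp. These works describe neither the limit sets nor the exceptional parameters.

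We answer the question in the linear Gaussian model, for arbitrary sequential algorithms.

- For every compact set $K$, we identify the largest dimension $\Delta(K)$ of a set of targets on which the limit set can be confined to $K$ (Theorem 1). For the Euclidean ball of radius $\lambda$, it is the number of semi-axes of $\mathcal E$ of length at most $\lambda$.
- For every norm, we give a necessary and sufficient condition on a set $E$ for the constant in the law of the iterated logarithm to be improvable at all points of $E$ (Theorem 2). The improving algorithm is a function of $Y_n$, depending on $\Sigma$. It also applies to the nonlinear algorithms of [15] with negligible bias.
- The number $\Delta(K)$ need not be an integer. When $d=1$ and $K$ is $\mathcal E$ with a small central gap removed, the order of $1-\Delta(K)$ is given by the maximal density of a set of integers without three-term progressions (Corollary 2).

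Several ideas come from elsewhere. Adding up error probabilities over scales is the method of [5], and fitting the sample size to the distance between two exceptional points is that of [21]. Our geometric problem is one of optimal recovery, whose link with estimation was developed by Donoho [4]. We use Furstenberg's theorem on galleries [8], and a mistake bound of the weighted majority type [13]. The relation between dimension and progression-free sets of integers is due to Fraser, Shmerkin and Yavicoli [7].

Section 2 contains the assumptions and the two theorems, Section 3 their applications, and Section 4 their proofs.

## 2. Assumptions and main results

We keep the notation (3), for $n\ge3$, and set $|u|=(u^T\Sigma^{-1}u)^{1/2}$. Unless otherwise stated, distances refer to this norm, whose unit ball is $\mathcal E$. We write $S^\rho=S+\rho\mathcal E$. Hausdorff and packing dimensions are denoted by $\dim_H$ and $\dim_P$. Recall that $\dim_H\le\dim_P$, that $\dim_P$ is at most the upper box dimension, and that $\dim_H$ and $\dim_P$ are countably stable [2].

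**(A1)** $H$ is invertible and $\Gamma$ is positive definite. Either $c_n=1$ and $\tau=0$, or $c_n>0$ and $n(1-c_{n-1}/c_n)\to-\tau$ with $0<\tau<1/2$.

**(A2)** Under $\mathbb P_\theta$, $\theta\in\mathbb R^d$, a query at $X_n$ returns
$$W_n=H(X_n-\theta)+c_n^{-1}\varepsilon_n .$$
The $\varepsilon_n$ are i.i.d., with a density $g$ such that $\sqrt g$ has a weak gradient in $L^2$. The Fisher information $4\int\nabla\sqrt g\,(\nabla\sqrt g)^T$ equals $\Gamma^{-1}$.

We speak of the *Gaussian case* when $\varepsilon_n$ is $\mathcal N(0,\Gamma)$-distributed. An *algorithm* is a sequence $(X_n,T_n)$, where $X_n$ is a measurable function of $W_1,\dots,W_{n-1}$ and of an independent random seed, and the estimate $T_n$ is a measurable function of $W_1,\dots,W_n$ and of the seed. It may use $H$, $g$ and $(c_n)$. Its *normalized error* is $b_n^{-1}(T_n-\theta)$.

Assumption (A2) covers the Robbins–Monro problem for a linear function, and the Kiefer–Wolfowitz problem for a quadratic function with prescribed widths $(c_n)$. For one of our constructions, the following property of a sequence $(Y_n)$ suffices.

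**(A3)** On a possibly enlarged probability space, there is a standard Brownian motion $\omega$ in $\mathbb R^d$ such that
$$Y_n-\theta=(nc_n^2v_n)^{-1/2}\,\Sigma^{1/2}\omega(v_n)+o(b_n)\quad a.s.,$$
where $(v_n)$ is nonrandom, increasing and regularly varying with positive exponent.

**Remark 1.** The algorithm (1)–(2) satisfies (A3) whenever Theorem 1 of [15] gives a centred ellipsoid; see equation (14), Lemmas 2 and 3, and Section 4.2 there. In the Gaussian case of (A2), the weighted mean

$$\overline Y_n=\Big(\sum_{j\le n}c_j^2\Big)^{-1}\sum_{j\le n}c_j^2\,(X_j-H^{-1}W_j) \tag{4}$$

satisfies (A3) with $v_n=\sum_{j\le n}c_j^2\sim nc_n^2/(1-2\tau)$. Its error does not depend on $\theta$. By the compact law of the iterated logarithm for $\omega$, its normalized error has limit set $\mathcal E$.

**Definition 1.** Let $K\subset\mathbb R^d$ be nonempty and compact. A set $F$ is *$K$-recoverable* if, for all $y\in\mathbb R^d$ and $b>0$, there is a point $t=t_F(y,b)$ such that
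$$t-x\in bK\quad\text{for all }x\in F\cap(y+b\mathcal E).$$
We set
$$\Delta(K)=\sup\{\dim_HF\ ;\ F\text{ is compact and }K\text{-recoverable}\}. \tag{5}$$

In words, a point of $F$ observed with an arbitrary error in $b\mathcal E$ can be recovered with an error in $bK$. This property is preserved by taking subsets, translating and dilating.

**Theorem 1.** *Assume* (A1) *and* (A2)*, and let $K$ be nonempty and compact.*

1) *For every algorithm, the set*
$$S_K=\Big\{\theta\ ;\ \mathbb P_\theta\Big(\operatorname{dist}\big(b_n^{-1}(T_n-\theta),K\big)\to0\Big)>0\Big\}$$
*satisfies $\dim_PS_K\le\Delta(K)$.*

2) *In the Gaussian case, let $F$ be compact and $K$-recoverable. There is an algorithm whose normalized error is a.s. bounded, with limit set included in $K$ if $\theta\in F$, and equal to $\mathcal E$ if $\theta\notin F$.*

3) *The supremum in* (5) *is attained. Moreover, $\Delta(K)=d$ if and only if $K$ contains a translate of $\mathcal E$.*

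*In the Gaussian case, the maxima of $\dim_HS_K$ and of $\dim_PS_K$ over all algorithms are therefore both equal to $\Delta(K)$.*

For norms we can describe the exceptional sets themselves. Let $\|\cdot\|$ be any norm on $\mathbb R^d$, let $B$ be its closed unit ball, and set $\delta=\max_{u\in\mathcal E}\|u\|$. For the averaged algorithm, $\limsup b_n^{-1}\|Y_n-\theta\|=\delta$ a.s. The *superefficiency set* of an algorithm is
$$\Big\{\theta\ ;\ \mathbb P_\theta\big(\limsup b_n^{-1}\|T_n-\theta\|<\delta\big)>0\Big\}.$$

**Definition 2.** A bounded set $A$ is *thin* for $\|\cdot\|$ if there exist $\lambda\in(0,\delta)$ and $s\in(0,1)$ such that, for all large integers $k$, $A$ is covered by the closed $e^{-k}$-neighbourhoods of at most $\exp(k^s)$ compact $\lambda B$-recoverable sets.

Subsets and closures of thin sets are thin.

**Theorem 2.** *Assume* (A1)*, and fix a norm $\|\cdot\|$.*

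1) *Under* (A2)*, the superefficiency set of every algorithm is a countable union of thin sets.*

2) *Let $E$ be a countable union of thin sets. There are Borel maps $\phi_n$, depending only on $E$, $\Sigma$, $(c_n)$ and the norm, such that, for every $\theta$ and every $(Y_n)$ satisfying* (A3)*,*
$$\limsup_{n\to\infty}b_n^{-1}\|\phi_n(Y_n)-\theta\|\le\delta\quad a.s.,$$
*with strict inequality if $\theta\in E$.*

*In the Gaussian case, a set is therefore included in the superefficiency set of some algorithm if and only if it is a countable union of thin sets.*

## 3. Applications to the $l^p$-norms and to other limit sets

In this section we assume (A1) and the Gaussian case of (A2).

### 3.1. The $l^p$-norms

Let $\sigma_1\ge\dots\ge\sigma_d$ be the square roots of the eigenvalues of $\Sigma$. Let $V$ be the eigenspace of $\sigma_1^2$, and $V^\perp$ its orthogonal complement. The next result shows how far the constants of Corollary 1 in [15] can be lowered.

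**Corollary 1.**

1) *For every norm, every superefficiency set has packing dimension at most $d-1$. For the $l^1$- and $l^\infty$-norms, Hausdorff dimension $d-1$ is attained.*

2) *For $\lambda>0$, the largest Hausdorff or packing dimension of a set on which an algorithm can achieve $\limsup b_n^{-1}\|T_n-\theta\|_2\le\lambda$ a.s. is $\#\{i\ ;\ \sigma_i\le\lambda\}$. In particular, the largest dimension of a superefficiency set for the $l^2$-norm is $d-\dim V$.*

3) *A bounded set is thin for the $l^2$-norm if and only if there exist $C$ and $s<1$ such that, for all large $k$, it lies within distance $e^{-k}$ of the union of at most $\exp(k^s)$ graphs of $C$-Lipschitz maps from $V^\perp$ to $V$.*

**Proof.** Let $F$ be $\lambda B$-recoverable. Definition 1 with $y=(x+x')/2$ and $b=|x-x'|/2$ gives

$$\|x-x'\|\le\lambda|x-x'|\quad\text{for all }x,x'\in F. \tag{6}$$

Suppose $\lambda<\delta$, and take $v\neq0$ with $\|v\|=\delta|v|$. By (6), the differences $x-x'$ avoid an open cone around $\pm v$. Thus $F$ is a Lipschitz graph over a subset of a hyperplane, and $\Delta(\lambda B)\le d-1$. A superefficiency set is the union of the sets $S_{\lambda B}$ over rational $\lambda<\delta$, so Theorem 1 gives the bound in Part 1.

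The $l^1$- and $l^\infty$-norms are maxima of finitely many linear forms. They therefore take the value $\delta$ at only finitely many points of $\mathcal E$. Let $F$ be a linear hyperplane missing these points, so that $\mathcal E\cap F\subset\lambda B$ for some $\lambda<\delta$. Taking for $t$ the projection of $y$ on $F$, orthogonal for $|\cdot|$, shows that $F$ is $\lambda B$-recoverable. This completes Part 1.

For the $l^2$-norm, (6) is also sufficient for recoverability. Indeed, by Kirszbraun's theorem [11], a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. The identity of $F$ thus extends to a $\lambda$-Lipschitz map $f:(\mathbb R^d,|\cdot|)\to(\mathbb R^d,\|\cdot\|_2)$, and we take $t=f(y)$.

In an orthonormal eigenbasis of $\Sigma$, with $u=x-x'$, condition (6) reads
$$\sum_{\sigma_i>\lambda}\Big(1-\frac{\lambda^2}{\sigma_i^2}\Big)u_i^2\le\sum_{\sigma_i\le\lambda}\Big(\frac{\lambda^2}{\sigma_i^2}-1\Big)u_i^2 .$$
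It holds on the span of the axes with $\sigma_i\le\lambda$, and it forces $F$ to be a Lipschitz graph over a subset of this span. This gives Part 2.

For Part 3, note that $\lambda$ may be increased in Definition 2, so we may assume that it exceeds every $\sigma_i<\sigma_1$. The last inequality then places $F$ in a $C$-Lipschitz graph over $V^\perp$, with $C$ depending only on $\lambda$ and $\Sigma$. Conversely, all $C$-Lipschitz graphs satisfy this inequality once $\lambda<\sigma_1$ is close enough to $\sigma_1$. $\square$

**Remark 2.** Dimension alone does not decide whether a set is exceptional for the $l^2$-norm. Fix $v\in V\setminus\{0\}$ and, for $I\subset\mathbb N$, let $C_I=\{\sum_{i\in I}a_i4^{-i}v\ ;\ a_i\in\{0,1\}\}$.

If $I$ is the set of squares, the bounded parts of $C_I+V^\perp$ are thin. One algorithm is then superefficient on uncountably many parallel affine subspaces.

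If $I=\{\lfloor i\ln i\rfloor\ ;\ i\ge2\}$, then $C_I$ has dimension zero, but no algorithm is superefficient on all of it. Otherwise, by Baire's theorem, a nonempty relatively open part of $C_I$ would be thin. But the $e^{-k}$-neighbourhood of a $C$-Lipschitz graph meets $V$ in a set of diameter $O(e^{-k})$, and $\exp(k^{1-o(1)})$ such sets are needed to cover that part.

### 3.2. Limit sets with a gap and nonsymmetric limit sets

The bound $d-1$ fails when $K$ is not convex or not symmetric. Choose coordinates in which $\Sigma$ is the identity. Let $r_3(N)$ be the largest size of a subset of $\{0,\dots,N-1\}$ without a nontrivial three-term arithmetic progression. Roth [19] proved that $r_3(N)=o(N)$, and Behrend [1] that $r_3(N)\ge N\exp(-c\sqrt{\ln N})$ for some constant $c$.

**Corollary 2.** *Let $N\ge2$.*

1) *Let $d=1$ and $K_N=\{u\ ;\ 1/(4N)\le|u|\le1\}$. Then*
$$\frac{\ln(N/r_3(N))}{\ln(5N^2)}\le1-\Delta(K_N)\le\frac{\ln(8N/r_3(N))}{\ln(8N)} .$$
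*Moreover, there is an algorithm whose normalized error is a.s. bounded, with limit set included in $[-1,1]$ for every $\theta$, and strictly included in it for all $\theta$ in a set of Hausdorff dimension one.*

2) *Let $d\ge2$. Let $u_1,u_2,u_3$ be the vectors $(-\sqrt3/2,-1/2)$, $(0,1)$, $(\sqrt3/2,-1/2)$, completed by zeros. The convex set*
$$K'_N=\big\{u\in2\mathcal E\ ;\ \max_iu_i^Tu\le1-1/(180N^2)\big\}$$
*satisfies*
$$d-\frac{\ln(8N/r_3(N))}{\ln(8N)}\le\Delta(K'_N)<d.$$

The two bounds in Part 1 tend to zero, and their ratio tends to $2$. Part 2 concerns the nonsymmetric convex loss $\max_iu_i^Tu$. Averaging has constant $1$ for this loss, and this constant can be lowered on sets of dimension arbitrarily close to $d$.

**Proof.** The two counting arguments for Part 1 follow [7]. Let $D\subset\{0,\dots,N-1\}$ be progression-free with $r_3(N)$ elements, and set
$$C_N=\Big\{\sum_{i\ge1}a_i(8N)^{-i}\ ;\ a_i\in D\Big\}\subset[0,1/8].$$
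This self-similar set has Hausdorff dimension $\ln r_3(N)/\ln(8N)$.

Take $x,x',z\in C_N$, not all equal, and let $i$ be the first position at which their digits $a,a',a''$ are not all equal. Then $a+a'-2a''\ne0$, so $|x+x'-2z|\ge\frac34(8N)^{-i}$. Since $|x-x'|\le N(8N)^{-i}$, we get

$$|x+x'-2z|\ge\frac3{4N}|x-x'|. \tag{7}$$

Let $S=C_N\cap[y-b,y+b]$ be nonempty. If its diameter is at least $2b/3$, let $t$ be the midpoint of its extreme points. Otherwise, let $t=\max S+b/3$. In both cases $t-S\subset bK_N$, by (7) in the first case. So $C_N$ is $K_N$-recoverable, which gives the upper bound on $1-\Delta(K_N)$.

The set $\bigcup_N(C_N+N)$ has Hausdorff dimension one, by Behrend's bound. To obtain the announced algorithm, let $N$ be the integer nearest to $\overline Y_n$. Output the estimate built for $C_N+N$ in Part 2 of Theorem 1 if $N\ge2$, and $\overline Y_n$ otherwise. If $\theta\in C_N+N$, this integer is eventually $N$. If $\theta$ lies in none of these sets, the output is $\overline Y_n+o(b_n)$, by the construction in Section 4.1.

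For the other bound, let $F\subset[0,1]$ be $K_N$-recoverable, and let $x<z<x'$ be points of $F$. With $y=(x+x')/2$ and $b=(x'-x)/2$, the only possible $t$ is $y$. Hence $|x+x'-2z|\ge(x'-x)/(4N)$.

Cut $[0,1]$ into $L=5N^2$ equal closed cells. If $F$ met three cells whose indices form a progression of step at least $5N$, we would get $2/L\ge(10N-1)/(4NL)$, which is false. So $F$ meets at most $r_3(N)$ cells in each residue class modulo $5N$, and at most $5Nr_3(N)$ cells in all. Repeating this in each cell gives $\dim_HF\le\ln(5Nr_3(N))/\ln(5N^2)$. This proves Part 1.

Since $u_1+u_2+u_3=0$, the set $K'_N$ contains no translate of $\mathcal E$, and $\Delta(K'_N)<d$. It remains to show that $F=C_N\times[0,1]^{d-1}$ is $K'_N$-recoverable. Set $\gamma=1/(60N^2)$, and let $S=F\cap(y+b\mathcal E)$.

Suppose that, for each $i$, some $x_i\in S$ satisfies $u_i^T(y-x_i)>(1-\gamma)b$. Then $|y-x_i-bu_i|<b\sqrt{2\gamma}$. The first coordinates $p_i$ of the $x_i$ thus satisfy $|p_1-p_3|\ge b$ and
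$$|p_1+p_3-2p_2|<4b\sqrt{2\gamma}<\frac{3b}{4N},$$
which contradicts (7). Hence, for some $i$, we have $u_i^T(y-x)\le(1-\gamma)b$ for all $x\in S$. Since $u_j^Tu_i=-1/2$ for $j\ne i$, the point $t=y+\frac23\gamma bu_i$ satisfies $t-S\subset bK'_N$. $\square$

## 4. Proofs of Theorems 1 and 2

We call $\kappa(b)=\lfloor\ln(1/b)\rfloor$ the *scale* of $b>0$. Under (A1), $(b_n)$ is eventually decreasing and varies regularly with exponent $\tau-1/2<0$. In particular, $b_{n+1}/b_n\to1$ and $\ln\kappa(b_n)\sim\ln\ln n$.

Given an algorithm, a compact set $U$ and an integer $n_0\ge3$, set
$$A(U,n_0)=\big\{\theta\in[-n_0,n_0]^d\ ;\ \mathbb P_\theta(T_n-\theta\in b_nU\text{ for all }n\ge n_0)\ge1/n_0\big\}.$$

The proofs rest on four lemmas. The first is the main one. It says that $A(U,n_0)$ is almost $U$-recoverable, provided that each of its points may be ignored on a sparse set of scales.

**Lemma 1.** *Assume* (A1) *and* (A2)*. Let $A=A(U,n_0)$, $\rho>0$, $r\in(0,1)$ and $s\in(r^2,1)$. There exist $\bar b\in(0,1/e]$ and sets $J(\theta)$ of positive integers, $\theta\in A$, such that:*

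(i) *$\#(J(\theta)\cap[1,k])\le k^s(1+\ln k)$ for all $k\ge1$;*

(ii) *for all $b\le\bar b$ and $y\in\mathbb R^d$, there is a point $t$ such that $t-\theta\in bU^\rho$ for all $\theta\in A\cap(y+rb\mathcal E)$ with $\kappa(b)\notin J(\theta)$.*

The second lemma is geometric. For an integer $L\ge2$, cut $[0,1]^d$ into $L^d$ equal closed cubes. Let $M(L)$ be the largest number of them that a compact $K$-recoverable subset of $[0,1]^d$ can meet. For $0<\rho<1$, say that $G$ is *$(K,\rho)$-recoverable* if, for all $y$ and all $b\in[\rho,1/\rho]$, there is $t$ such that $t-x\in bK^\rho$ for all $x\in G\cap(y+(1-\rho)b\mathcal E)$.

**Lemma 2.** *Part 3 of Theorem 1 holds, and $\Delta(K)=\inf_{L\ge2}\ln M(L)/\ln L$. For each $L$, there is $\rho\in(0,1)$ such that every $(K,\rho)$-recoverable subset of $[0,1]^d$ meets at most $M(L)$ of the $L^d$ cubes.*

The last two lemmas serve for the constructions.

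**Lemma 3.** *Assume* (A1) *and* (A3)*. Let $0<s\le1$, and let $J$ be a nonrandom set of positive integers with $\#(J\cap[1,k])=O(k^s)$. Then, a.s., $|Y_n-\theta|\le(\sqrt s+o(1))b_n$ along the integers $n$ such that $\kappa(b_n)\in J$.*

**Lemma 4.** *Let $A$ be thin, with constants $\lambda$ and $s$. There exist $\eta>0$ and maps $\psi_n:\mathbb R^d\to\mathbb R^d$ such that:*

(i) *$\|\psi_n(y)-y\|\le3\delta b_n$ for all $y$;*

(ii) *for each $\theta\in A$, there is a set $J$ of positive integers with $\#(J\cap[1,k])=O(k^s)$ such that, for all large $n$ with $\kappa(b_n)\notin J$,*
$$|y-\theta|\le(1+\eta/2)b_n\ \Longrightarrow\ \|\psi_n(y)-\theta\|\le\tfrac12(\lambda+\delta)b_n .$$

We derive the theorems in Sections 4.1 and 4.2, and prove the lemmas afterwards.

### 4.1. Proof of Theorem 1

**Part 1.** Fix $L$, and take $\rho$ from Lemma 2. The set $S_K$ is included in the union over $n_0$ of the sets $A=A(K^{\rho/2},n_0)$. By Lemma 2, it suffices to show that each of them has upper box dimension at most $\ln M(L)/\ln L$.

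Apply Lemma 1 with $\rho/2$ in place of $\rho$, with $r=1-\rho$, and with any $s\in(r^2,1)$. Let $m$ be large, and set $k=\lceil m\ln L+\ln(1/\rho)\rceil$. Partition $A$ into classes $A_J$ according to the value $J$ of $J(\theta)\cap[1,k]$. By (i), there are at most $(1+k)^{k^s(1+\ln k)}=e^{o(m)}$ classes.

Fix a class. Call an integer $j\in[0,m)$ *regular* if $L^{-j}/\rho\le\bar b$ and if $\kappa(L^{-j}b)\notin J$ for all $b\in[\rho,1/\rho]$. All these scales are at most $k$. The number of irregular $j$ is $O(1+\#J)=o(m)$, uniformly over the classes.

Let $j$ be regular, and let $Q$ be a closed cube of the grid of side $L^{-j}$. By (ii), the homothety that maps $Q$ onto $[0,1]^d$ maps $A_J\cap Q$ onto a $(K,\rho)$-recoverable set. Hence $A_J$ meets at most $M(L)$ of the $L^d$ subcubes of $Q$.

It follows that $A_J$ is covered by $(2n_0)^dM(L)^mL^{o(m)}$ cubes of side $L^{-m}$. Summing over the classes, $A$ is covered by $M(L)^me^{o(m)}$ such cubes, as required.

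**Part 2.** Let $\widehat Y_n$ be the mean (4) rounded to the grid $n^{-1}\mathbb Z^d$. It takes countably many values, so every function of it is measurable. The rounding error is $o(b_n)$.

The error of $\overline Y_n$ does not depend on $\theta$, and $\limsup b_n^{-1}|\overline Y_n-\theta|\le1$ a.s. We can thus choose increasing integers $n_i$ such that
$$\mathbb P_\theta\Big(\sup_{n\ge n_i}b_n^{-1}|\overline Y_n-\theta|>1+1/i\Big)\le2^{-i}.$$
By the Borel–Cantelli lemma, there is a nonrandom sequence $b'_n\sim b_n$, independent of $\theta$, such that a.s. $|\widehat Y_n-\theta|\le b'_n$ for all large $n$.

Set $T_n=t_F(\widehat Y_n,b'_n)$ if $F$ meets $\widehat Y_n+b'_n\mathcal E$, and $T_n=\widehat Y_n$ otherwise. If $\theta\in F$, then eventually $T_n-\theta\in b'_nK$. If $\theta\notin F$, then eventually $T_n=\widehat Y_n$, because $F$ is closed.

Part 3 is contained in Lemma 2. $\square$

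### 4.2. Proof of Theorem 2

**Part 1.** The superefficiency set is included in the union of the sets $A=A(\lambda_0B,n_0)$ over rational $\lambda_0\in(0,\delta)$ and integers $n_0$. We show that each of them is thin.

Choose $\rho>0$ and $r<1$ such that $\lambda=(\lambda_0+\rho\delta)/r<\delta$, and apply Lemma 1 with some $s\in(r^2,1)$. Note that $(\lambda_0B)^\rho\subset\lambda rB$.

By colouring a fine grid of cubes periodically, with a long period, we get a map $\chi$ from $\mathbb R^d$ to a finite set such that

$$\chi(x)=\chi(x')\ \text{ and }\ |x-x'|\le2\ \Longrightarrow\ \|x-x'\|\le\lambda r/e. \tag{8}$$

Split $A$ into finitely many pieces of $\|\cdot\|$-diameter at most $\lambda r\bar b$. Given $k$, put two points in the same class if they lie in the same piece, have the same set $J=J(\theta)\cap[1,k]$, and have the same colour $\chi(e^i\theta)$ for every $i\in J$. For some constant $C$, the number of classes is at most
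$$C(1+Ck)^{k^s(1+\ln k)},$$
which is less than $\exp(k^{(1+s)/2})$ for large $k$.

Let $F$ be a maximal $e^{-k}$-separated subset of a class. It is finite, and its $e^{-k}$-neighbourhood covers the class. It remains to check that $F$ is $\lambda B$-recoverable. This means that, for all $y$ and $b$, the set $S=F\cap(y+rb\mathcal E)$ lies in a $\|\cdot\|$-ball of radius $\lambda rb$.

If $b>\bar b$, this follows from the size of the pieces. Otherwise, let $i=\kappa(b)$.

- If $i>k$, then $2rb<e^{-k}$, and $S$ has at most one point.
- If $i\le k$ and $i\notin J$, it follows from Lemma 1 (ii).
- If $i\in J$, then (8) applies to any two points of $e^iS$. The $\|\cdot\|$-diameter of $S$ is thus at most $\lambda re^{-i-1}\le\lambda rb$.

**Part 2.** As in Section 4.1, we first round $Y_n$ to $n^{-1}\mathbb Z^d$. This preserves (A3) and makes the maps below Borel.

Write $E\subset\bigcup_{j\ge1}A_j$, where $A_j$ is compact and thin with constants $\lambda_j$ and $s_j$. Let $\psi_{j,n}$ be the maps given by Lemma 4, and set $a_j=(1-\sqrt{s_j})/(4j)$. At time $n$, let $j$ be the smallest index such that $\operatorname{dist}(Y_n,A_j)\le2b_n$, and set
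$$\phi_n(Y_n)=(1-a_j)Y_n+a_j\psi_{j,n}(Y_n).$$
If there is no such index, set $\phi_n(Y_n)=Y_n$.

Lemma 3 with $s=1$ gives $|Y_n-\theta|\le(1+o(1))b_n$ a.s. If $\theta$ lies in no $A_j$, each index is selected only finitely often. Since $a_j\to0$, Lemma 4 (i) yields $\phi_n(Y_n)-Y_n=o(b_n)$, and the upper limit is at most $\delta$.

Otherwise, let $j$ be the smallest index with $\theta\in A_j$. It is selected for all large $n$. Let $J$ be the nonrandom set attached to $\theta$ by Lemma 4. Along the $n$ with $\kappa(b_n)\notin J$, Lemma 4 (ii) gives
$$\limsup b_n^{-1}\|\phi_n(Y_n)-\theta\|\le(1-a_j)\delta+a_j\frac{\lambda_j+\delta}2<\delta .$$
Along the other $n$, Lemma 3 and Lemma 4 (i) give the bound $(\sqrt{s_j}+3a_j)\delta<\delta$. $\square$

### 4.3. Proof of Lemma 1

Set $\xi_j=c_j(W_j-HX_j)=\varepsilon_j-c_jH\theta$. By induction, $T_n$ is a function of the seed and of $\xi_1,\dots,\xi_n$, and this function does not depend on $\theta$. We regard $\mathbb P_\theta$ as the law of the seed and of $(\xi_j)$, and write $\mathcal F_n$ for the $\sigma$-field generated by the seed and $\xi_1,\dots,\xi_n$.

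**Step 1: the sets $J(\theta)$.** Define
$$\nu_\theta=\inf\{n\ge n_0\ ;\ T_n-\theta\notin b_nU^{\rho/3}\},$$
$$\pi_k(\theta)=\mathbb P_\theta\big(\nu_\theta<\infty,\ k-\ln k\le\kappa(b_{\nu_\theta})\le k\big).$$
An integer belongs to at most $1+\ln k$ of the intervals $[i-\ln i,i]$, $1\le i\le k$. Hence $\sum_{i\le k}\pi_i(\theta)\le1+\ln k$, and the set
$$J(\theta)=\{k\ge1\ ;\ \pi_k(\theta)\ge k^{-s}\}$$
satisfies (i).

**Step 2: reduction to finitely many parameters.** Suppose that (ii) fails for a sequence of pairs $(b,y)$ with $b\to0$. All limits below are taken along this sequence. Let $k=\kappa(b)$, and let $S$ be the set of the $\theta\in A\cap(y+rb\mathcal E)$ with $k\notin J(\theta)$.

The number $b$ lies between two consecutive terms of $(b_n)$, and one of them has scale $k$. We can thus choose $n$ with $\kappa(b_n)=k$ and $b_n/b\to1$.

Let $\theta_1,\dots,\theta_l$ be a maximal $\rho b/3$-separated subset of $S$. Its size $l$ is bounded. For small $b$ we have $b_nU^{\rho/3}\subset bU^{2\rho/3}$. A point common to the sets $\theta_i+b_nU^{\rho/3}$ would therefore satisfy (ii). So there is no such point, and $\min_i\nu_{\theta_i}\le n$ for every outcome.

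Let $m$ be the largest integer with $\kappa(b_m)<k-\ln k$. Then $m\to\infty$ and, for small $b$, we have $m<n$ and
$$b_j\ge b_m\ge kb/e\quad\text{for }n_0\le j\le m.$$
Consider the events
$$G=\{T_j-\theta_1\in b_jU\text{ for }n_0\le j\le m\}\in\mathcal F_m,\qquad G_i=\{m<\nu_{\theta_i}\le n\}\in\mathcal F_n .$$
For small $b$ and $n_0\le j\le m$, we have $|\theta_i-\theta_1|\le2b\le\rho b_j/3$. On $G$, all the $\nu_{\theta_i}$ thus exceed $m$. Consequently,

$$G\subset\bigcup_{i\le l}G_i,\qquad \mathbb P_{\theta_1}(G)\ge1/n_0,\qquad \mathbb P_{\theta_i}(G_i)\le\pi_k(\theta_i)<k^{-s}. \tag{9}$$

**Step 3: change of measure.** We construct a probability $\mathbb Q$ under which (9) is contradictory.

The variables $e_j=\xi_j+c_jHy$ are independent. Their density is $g$ under $\mathbb P_y$, and $g(\cdot+w_{ij})$ under $\mathbb P_{\theta_i}$, where $w_{ij}=c_jH(\theta_i-y)$. With $\alpha_j=(1-2\tau)c_j^2b^2$, we have $w_{ij}^T\Gamma^{-1}w_{ij}\le r^2\alpha_j$. Moreover,

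$$\sup_j\alpha_j\to0,\qquad\sum_{j\le n}\alpha_j\sim2\ln k,\qquad\sum_{j\le m}\alpha_j\sim2\frac{b^2}{b_m^2}\ln\ln m\to0 . \tag{10}$$

Set
$$\zeta_{ij}=\sqrt{\frac{g(e_j+w_{ij})}{g(e_j)}}-1,\qquad D_{ij}=\int\Big(\sqrt{g(\cdot+w_{ij})}-\sqrt g\Big)^2 .$$
By (A2), $\sqrt{g(\cdot+w)}-\sqrt g=w^T\nabla\sqrt g+o(\|w\|_2)$ in $L^2$. Hence, uniformly in $i$ and $j$,

$$-2\mathbb E_y\zeta_{ij}=D_{ij},\qquad\mathbb E_y\zeta_{ij}^2\le D_{ij},\qquad D_{ij}\le\tfrac14r^2\alpha_j+o(\alpha_j). \tag{11}$$

The same expansion shows that $\max_i|\zeta_{ij}|/\sqrt{\alpha_j}$ is bounded by a fixed square integrable function of $e_j$, plus a term tending to zero in $L^2(\mathbb P_y)$ uniformly in $j$.

Fix $\eta\in(0,1/2)$ and $s'$ with $(1+\eta)r^2<s'<s$, and let $\Omega_j=\{\max_i|\zeta_{ij}|\le\eta\}$. By (11), $\mathbb P_y(\Omega_j^c)\to0$ uniformly in $j$. The preceding domination then gives $\mathbb E_y(\max_i\zeta_{ij}^2\,\mathbf 1_{\Omega_j^c})=o(\alpha_j)$. It follows that

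$$\mathbb P_y(\Omega_j^c)=o(\alpha_j),\qquad\mathbb E_y\big(|\zeta_{ij}|\mathbf 1_{\Omega_j^c}\big)=o(\alpha_j). \tag{12}$$

Let $\mathbb Q=\mathbb P_y(\,\cdot\mid\Omega_1\cap\dots\cap\Omega_n)$. The $e_j$ remain independent under $\mathbb Q$. On $\mathcal F_n$, $\mathbb Q$ is absolutely continuous with respect to $\mathbb P_{\theta_i}$, and $\mathbb Q$-a.s.
$$\Lambda_i=\ln\frac{d\mathbb Q}{d\mathbb P_{\theta_i}}=\sum_{j\le n}\big[-2\ln(1+\zeta_{ij})-\ln\mathbb P_y(\Omega_j)\big].$$
For $|x|\le\eta$, we have $-2\ln(1+x)\le-2x+(1+2\eta)x^2$ and $|\ln(1+x)|\le2|x|$. With (10)–(12), this yields
$$\mathbb E_{\mathbb Q}\Lambda_i\le\big((1+\eta)r^2+o(1)\big)\ln k,\qquad\operatorname{Var}_{\mathbb Q}\Lambda_i=O(\ln k).$$
By Chebyshev's inequality and (9),
$$\mathbb Q(G_i)\le k^{s'}\mathbb P_{\theta_i}(G_i)+\mathbb Q(\Lambda_i>s'\ln k)\to0 .$$
Since $l$ is bounded, $\mathbb Q(G)\to0$.

On $\mathcal F_m$, however, the total variation distance between $\mathbb Q$ and $\mathbb P_y$ is at most $\sum_{j\le m}\mathbb P_y(\Omega_j^c)$. The squared Hellinger distance between $\mathbb P_y$ and $\mathbb P_{\theta_1}$ on $\mathcal F_m$ is at most $\sum_{j\le m}D_{1j}$. Both sums tend to zero by (10)–(12). Thus $\mathbb Q(G)\ge1/n_0-o(1)$, a contradiction. $\square$

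### 4.4. Proof of Lemma 2

We begin with a closure property. Let $G_i\subset[0,1]^d$ be nonempty and $(K,\rho_i)$-recoverable, with $\rho_i\to0$. Suppose that the Hausdorff distance from $G_i$ to a compact set $F$ is less than $h_i$, where $h_i\to0$. We claim that $F$ is $K$-recoverable.

Indeed, let $S=F\cap(y+b\mathcal E)$ be nonempty, and set $b^{(i)}=(b+h_i)/(1-\rho_i)$. For large $i$, the definition applied to $G_i$, $y$ and $b^{(i)}$ gives a point $t_i$ such that
$$t_i-x\in b^{(i)}K^{\rho_i}+h_i\mathcal E\quad\text{for all }x\in S.$$
The sequence $(t_i)$ is bounded, and any of its limit points $t$ satisfies $t-S\subset bK$.

Suppose that the last assertion of the lemma fails. Then there are sets $G_i$ as above, with $\rho_i\to0$, each meeting more than $M(L)$ cubes. Along a subsequence, they meet the same cubes and their closures converge. The limit is $K$-recoverable and meets all these closed cubes, which contradicts the definition of $M(L)$.

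Iterating the definition of $M(L)$, every compact $K$-recoverable set is covered by $O(M(L)^m)$ cubes of side $L^{-m}$. Hence $\Delta(K)\le\ln M(L)/\ln L$ for every $L$.

For the converse we use the following theorem of Furstenberg ([8, Section 5]; see also [2, Section 2.4]).

> *Let $\mathcal G$ be a nonempty family of nonempty compact subsets of $[0,1]^d$, closed for the Hausdorff distance. Assume that, for $F\in\mathcal G$, $a\ge1$ and $u\in\mathbb R^d$, every nonempty compact subset of $(aF+u)\cap[0,1]^d$ belongs to $\mathcal G$. Let $M_j$ be the largest number of dyadic cubes of side $2^{-j}$ met by a member of $\mathcal G$. Then some member of $\mathcal G$ has Hausdorff dimension $\lim_j\ln M_j/\ln2^j$.*

Using closed or half-open cubes changes $M_j$ only by a bounded factor. By the closure property, the nonempty compact $K$-recoverable subsets of $[0,1]^d$ form such a family. This proves the formula for $\Delta(K)$, and shows that the supremum (5) is attained.

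If $K\supset a+\mathcal E$, the choice $t=y+ba$ shows that every set is $K$-recoverable, so $\Delta(K)=d$. Conversely, if $\Delta(K)=d$, then $M(L)=L^d$ for all $L$. The cube $[0,1]^d$ is then a limit of $K$-recoverable sets, and is itself $K$-recoverable. Applying Definition 1 to an ellipsoid $y+b\mathcal E$ inside the cube shows that $K$ contains a translate of $\mathcal E$. $\square$

### 4.5. Proof of Lemma 3

This is the upper half of a law of the iterated logarithm along subsequences (compare Gut [9]). By regular variation, the values $v_n$ with $\kappa(b_n)=k$ lie in an interval whose endpoints have a ratio bounded in $k$.

Let $s'>s$ and $1<\gamma<s'/s$. Cover this interval by a bounded number of intervals $[a,\gamma a]$, and apply Lévy's maximal inequality on each. This gives
$$\mathbb P\Big(\max_{\kappa(b_n)=k}\frac{\|\omega(v_n)\|_2^2}{v_n}>2s'\ln k\Big)\le k^{-s'/\gamma+o(1)} .$$
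Since $s'/\gamma>s$, these bounds are summable over $k\in J$. We conclude by the Borel–Cantelli lemma, (A3) and $\ln\kappa(b_n)\sim\ln\ln n$, letting $s'$ decrease to $s$. $\square$

### 4.6. Proof of Lemma 4

For each $i\ge i_0\ge2$, take a family of at most $\exp(i^s)$ sets as in Definition 2, and give each of its members the weight $i^{-2}\exp(-i^s)$. We work with the disjoint union of these families. Its total weight is at most one.

Let $\eta=(\delta-\lambda)/(16\delta)$. Given $n$ and $y$, call a member $F$ *active* if it meets $y+(1+\eta)b_n\mathcal E$. In that case, let $t_F=t_F(y,(1+\eta)b_n)$, so that
$$\|t_F-y\|\le(\lambda+\delta)(1+\eta)b_n\le3\delta b_n .$$
Let $\psi_n(y)$ be the weighted mean of the $t_F$ over the active members, and $\psi_n(y)=y$ if there is none. Then (i) holds.

Fix $\theta\in A$. Let $m_k$ be the total weight of the members within distance $3e^{-k}$ of $\theta$. The sequence $(m_k)$ is nonincreasing, and $1\ge m_k\ge k^{-2}\exp(-k^s)$ for $k\ge i_0$. Choose an integer $q$ with $3e^{1-q}\le\eta/2$, and set
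$$J=\{k\ge1\ ;\ m_{k+q}<(1-\eta)m_k\}.$$
By telescoping,
$$\eta\,\#(J\cap[1,k])\le\sum_{i=1}^k\ln\frac{m_i}{m_{i+q}}\le q\ln\frac1{m_{k+q}}=O(k^s).$$

Now let $k=\kappa(b_n)\ge1$ with $k\notin J$, and let $|y-\theta|\le(1+\eta/2)b_n$. Every active member lies within $3b_n\le3e^{-k}$ of $\theta$, and satisfies $\|t_F-\theta\|\le5\delta b_n$. In particular, the active weight is at most $m_k$.

Consider next a member that has a point $x$ within $3e^{-k-q}\le\eta b_n/2$ of $\theta$. Then $x\in y+(1+\eta)b_n\mathcal E$. This member is therefore active, and
$$\|t_F-\theta\|\le\lambda(1+\eta)b_n+\delta\eta b_n/2\le(\lambda+2\delta\eta)b_n .$$
Such members have total weight $m_{k+q}\ge(1-\eta)m_k$, so they carry at least a fraction $1-\eta$ of the active weight. By convexity of the norm,
$$\|\psi_n(y)-\theta\|\le(\lambda+7\delta\eta)b_n\le\tfrac12(\lambda+\delta)b_n .\qquad\square$$
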